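# Ensemble Sampling along Rays: Rapid Mixing without Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-invariant ensemble sampler of Goodman and Weare (2010), the default method of the `emcee` package, is among the most widely used Monte Carlo algorithms in the physical sciences. To our knowledge, no bound on its mixing time is known, even for Gaussian targets.

We prove that it mixes in polynomial time for every log-concave density on $\mathbb R^n$. With $m\ge n+2$ walkers, the random-scan sampler has spectral gap $\Omega(1/(mn^{20}))$, with no assumptions on smoothness, conditioning or support. Similar bounds hold for the serial and parallel sweeps used in practice. The condition $m\ge n+2$ is necessary, and the dependence of the gap on $m$ is optimal. Along the way we prove a Poincaré inequality for affine-invariant Langevin dynamics with finitely many particles.

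The proof builds on an idea that Goldwasser, Shafer, Vafa and Vaikuntanathan (2024) used to remove backdoors from machine learning models: a random point can be moved along a ray toward an adversarially chosen anchor and still look typical.

## 1 Introduction

### 1.1 Research Question

Distributions that arise in statistical inference are often much wider in some directions than in others. Ordinary random walks explore them slowly, unless the distribution is first *rounded* by a linear change of variables. Goodman and Weare [GW10] proposed to run many walkers together, and to let their positions supply the shape of each step.

**Example 1.1 (The stretch move).** To sample from a density $\pi$ on $\mathbb R^n$, keep walkers $x_1,\dots,x_m$. To update $x_k$, choose another walker $x_j$ as an *anchor*, draw a random factor $z\in[1/2,2]$, and propose $x_j+z(x_k-x_j)$. Accept or reject by a Metropolis rule. This procedure commutes with invertible affine maps, so it treats a needle exactly as it treats a ball.

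Affine invariance says that two targets are equally easy. It does not say that either is easy, and there are reasons for doubt. A walker has only $m-1$ lines to move along. If the ensemble is nearly flat, then so is this set of lines. Moreover, the usual practice is to start all walkers in a tiny ball [FHLG13], far from equilibrium. An analysis must therefore cope with bad anchors. A tool for doing so appears in work on a different subject.

**Example 1.2 (Correlated sampling [GSVV24]).** Let $x$ be uniform in a convex body in $\mathbb R^n$, and let an adversary fix a point $x^*$ of the body. Resample $x$ on the ray from $x^*$ through $x$, with density proportional to $r^{n-1}$ at distance $r$. The new point is again uniform, and the relative displacement is of order $1/n$ with constant probability. Neither fact depends on $x^*$. This lets a defender evaluate a model at a suspicious input through queries that look typical.

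The stretch move is a Metropolis version of this operation. That suggests an approach to the following problem.

> **Question 1.3.** Does the ensemble sampler mix in polynomial time for every log-concave density, without rounding and without a warm start?

We show that it does.

### 1.2 Our Contributions

**A Spectral Gap for the Stretch Move.** Theorem 7.1 gives an inverse-polynomial spectral gap, uniformly over all log-concave densities. It covers random scan, the serial sweep of [GW10], and the parallel sweep of [FHLG13].

**Mixing from a Cold Start.** If the walkers start at random in a small ball inside a convex body, the mixing time is only logarithmic in the ratio of the outer and inner radii (Corollary 7.2). The same results hold for exact resampling on rays (Corollary 7.3).

**An Affine-Invariant Poincaré Inequality.** Theorem 6.1 bounds the variance of a function of the ensemble by its derivatives along the segments between walkers.

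**Limitations.** With at most $n+1$ walkers there is no gap. For the uniform distribution on any convex body, the random-scan gap is $O(1/(mn^3))$ (Section 5). Thus the worst-case exponent of $n$ lies between 3 and 20. We do not determine it, and our bound is too large to guide run lengths in practice.

### 1.3 Related Works

**Ensemble samplers.** Resampling a walker on the line through another walker goes back to the snooker algorithm of Gilks, Roberts and George [GRG94], where the factor $r^{n-1}$ already appears. Roberts and Gilks [RG94] proved irreducibility for that algorithm, without a rate. The law of the stretch factor is due to Christen and Fox [CF10]. Huijser, Goodman and Brewer [HGB22] documented slow convergence of the stretch move in high dimension, and Chen [Che25] analyzed the asymptotic scaling of its step size for Gaussian targets. These works do not give upper bounds on the mixing time.

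**Interacting Langevin dynamics.** Garbuno-Inigo, Hoffmann, Li and Stuart [GHLS20] studied diffusions preconditioned by the ensemble covariance, with convergence results in the mean-field limit. Garbuno-Inigo, Nüsken and Reich [GNR20] proved ergodicity for $m\ge n+2$ particles under growth conditions on the potential. Theorem 6.1 is a quantitative inequality for the same range of $m$.

**Walks with a single walker.** Polynomial bounds are known for hit-and-run [LV06] and for coordinate hit-and-run [LaV21, NS22, NRS23]. They grow polynomially with the aspect ratio of the body. The Dikin walk [KN12] is affine invariant, but it needs an explicit description of a polytope. The stretch move only evaluates the density.

## 2 Technical Overview

**Theorem (Informal version of Theorem 7.1).** *For a log-concave target and at least $n+2$ walkers, every function of the ensemble has variance at most $\mathrm{poly}(n)\cdot m$ times its mean squared change under one stretch move.*

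From [GSVV24] we take the strategy of comparing a function's values along rays, using only estimates that hold for arbitrary anchors. Moving a point a fraction $t$ of the way to an anchor keeps it in a convex body and scales volume by $(1-t)^n$. For $t=O(1/n)$ this costs a constant factor. We use this twice.

### 2.1 From Stretch Moves to Derivatives

A stretch move is confined to a line, so the transitions from two nearby ensembles typically do not overlap. We instead contract every walker slightly toward every other walker. The ensemble $X$ becomes $SX$ for a stochastic matrix $S$, and the matrices obtained in this way fill a box. Averaging a function over the box produces a smooth function, whose derivatives along the segments between walkers are controlled by stretch moves.

For a nonuniform density this can fail when the walkers have very different densities. In that case one move greatly increases the density of the ensemble, which allows us to discard such ensembles.

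### 2.2 Escaping from Flat Ensembles

**Theorem (Informal version of Theorem 6.1).** *Derivatives along the segments between walkers control the variance.*

*Proof idea.* If the anchors of a walker are well spread, these derivatives control its full gradient, and the usual Poincaré inequality applies. If the anchors are nearly flat, we move each of them along a ray toward a point near the center of $\pi$. We choose these points from the polar decomposition of the anchor matrix. Its least singular value then grows at a constant rate, while the measure is compressed at only a polynomial rate. Consequently, a function with small derivatives cannot concentrate on flat ensembles. ∎

The second step resembles the Hardy-type argument of Boas and Straube [BS88], with flatness in the role of distance to the boundary.

## 3 Preliminaries

Throughout, $\pi=e^{-V}$ is a probability density on $\mathbb R^n$, with $V:\mathbb R^n\to\mathbb R\cup\{\infty\}$ convex. It is *isotropic* if it has mean zero and identity covariance.

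An *ensemble* is a matrix $X\in\mathbb R^{m\times n}$ with rows $x_1,\dots,x_m$. Its target density is $\Pi(X)=\prod_k\pi(x_k)$. For functions, $\|\cdot\|$ and $\mathrm{Var}$ refer to $L^2(\Pi)$, and $\mathrm{Var}_I$ is the variance over the walkers in $I$ with the others fixed. For vectors and matrices, $|\cdot|$ is the Euclidean or Frobenius norm. The letters $C,c$ denote positive constants that depend at most on the stretch parameter $a$ of Section 4.

Let $Z(X)=[\mathbf 1\;\,X]$, with columns indexed by $0,\dots,n$, and let $\sigma(X)=\min_{|v|=1}|Z(X)v|$. We call $X$ *nondegenerate* if $\sigma(X)>0$. Applying $Z(X)$ to the vector $(-\langle\theta,x\rangle,\theta)$ gives
$$\sum_j\langle\theta,x_j-x\rangle^2\ \ge\ \sigma(X)^2\big(\langle\theta,x\rangle^2+|\theta|^2\big)\qquad\text{for all }x,\theta\in\mathbb R^n.\tag{1}$$

**Fact 3.1 ([KLS95, Bob99]).** *If $\pi$ is isotropic, then $\mathrm{Var}_\pi u\le Cn\int|\nabla u|^2d\pi$ for every bounded $C^1$ function $u$.*

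**Fact 3.2 ([LV07, Theorem 5.14]).** *If $\pi$ is isotropic, then $V(y)\le\inf V+Cn$ whenever $|y|\le1/9$.*

**Fact 3.3 ([ES81]).** *If a random set $I\subseteq[m]$, independent of $X$, contains each index with probability at least $q$, then $q\,\mathrm{Var}f\le\mathbb E\,\mathrm{Var}_If$.*

The last fact follows from the orthogonal decomposition $f=\sum_{T\subseteq[m]}f_T$, since $\mathbb E\,\mathrm{Var}_If=\sum_T\Pr[T\cap I\ne\emptyset]\,\|f_T\|^2$.

## 4 Definitions of the Ensemble Samplers

Fix $a>1$. The standard choice is $a=2$. Let $\gamma=\sqrt a/(2(a-1))$.

> **Algorithm 1: the stretch move $P_{kj}$.**
> 1. Draw $z\in[1/a,a]$ with density $\gamma z^{-1/2}$.
> 2. Let $y=x_j+z(x_k-x_j)$.
> 3. Replace $x_k$ by $y$ with probability $\min\{1,\ z^{n-1}\pi(y)/\pi(x_k)\}$.

**Definition 4.1 (Schedules).** Under the *serial rule*, the permitted anchors of a walker are all the other walkers. Under the *split rule*, $m$ is even, the walkers are divided into a first and a second half, and the permitted anchors are those of the opposite half. Let $P_k$ be the average of $P_{kj}$ over the permitted anchors $j$. The *random scan* is $P_{\rm rs}=\frac1m\sum_kP_k$, and the *sweep* is $P_{\rm sw}=P_1\cdots P_m$.

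The serial sweep is the sampler of [GW10]. The split sweep is the parallel sampler of [FHLG13].

Condition on the walkers other than $x_k$, and on the direction $\theta$ of the ray from $x_j$ through $x_k$. As in Example 1.2, the distance $r=|x_k-x_j|$ has density $p(r)\propto r^{n-1}\pi(x_j+r\theta)$. The proposed distance $r'$ has the symmetric density
$$q(r,r')=\frac{\gamma}{\sqrt{rr'}}\;1\{1/a\le r'/r\le a\},\tag{2}$$
and is accepted with probability $\min\{1,p(r')/p(r)\}$. Hence $P_{kj}$ is reversible with respect to $\Pi$.

For an ordered pair $e=(k,j)$ with $k\ne j$, let
$$N_e=\mathbf e_k(\mathbf e_j-\mathbf e_k)^\top,\qquad S_e(t)=I+tN_e.$$
Multiplication by $S_e(t)$ replaces $x_k$ with $(1-t)x_k+tx_j$. For $0\le t<1$ we call $S_e(t)$ a *contraction*.

The Dirichlet form of $P_e$ is $\mathcal E_e(f)=\langle f,(I-P_e)f\rangle$. By reversibility, inward and outward moves contribute equally to it, so
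$$\mathcal E_e(f)=\int_0^{1-1/a}\!\!\frac{\gamma}{\sqrt{1-t}}\int\min\big\{\Pi(X),(1-t)^{n-1}\Pi(S_e(t)X)\big\}\big(f(S_e(t)X)-f(X)\big)^2dX\,dt.\tag{3}$$
We write $\mathcal E_k$ for the Dirichlet form of $P_k$, and $\mathcal E_\Gamma=\sum_{e\in\Gamma}\mathcal E_e$ for a set $\Gamma$ of pairs. The infinitesimal counterparts of the moves are
$$D_{kj}F=\langle\nabla_{x_k}F,\ x_j-x_k\rangle,\qquad |DF|^2=\sum_{k\ne j}(D_{kj}F)^2.$$
We call $F$ *admissible* if it is $C^1$ on the nondegenerate ensembles and both $F$ and $|DF|$ are bounded there.

**Remark 4.2 (Regular targets).** Call $\pi$ *regular* if it is isotropic and $V$ is finite and smooth. It suffices to prove our variance bounds for regular $\pi$ and bounded functions. Indeed, convolutions of $\pi$ with narrow Gaussians are smooth, positive and log-concave, and they converge to $\pi$ in $L^1$. For fixed bounded Borel $f$ and admissible $F$, the variances, $\mathcal E_e(f)$ and $\|DF\|^2$ are continuous under this convergence. They are also invariant under affine changes of coordinates. Finally, $\mathcal E_e$ is a bounded form, and bounded functions are dense in $L^2(\Pi)$.

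## 5 Some Initial Observations on Ensemble Sampling

### 5.1 Fewer than $n+2$ Walkers Do Not Suffice

Every move preserves the affine hull of the ensemble. If $m\le n$, this is a nonconstant invariant. If $m=n+1$, a move multiplies $\det Z(X)$ by a positive number. The sign of this determinant is therefore invariant, and each sign has probability $1/2$. In both cases there is no spectral gap.

### 5.2 A Lower Bound on the Relaxation Time

**Claim 5.1.** *If $\pi$ is uniform on a convex body, then the spectral gap of $P_{\rm rs}$ is at most $C/(mn^3)$.*

*Proof.* Assume that $\pi$ is isotropic. Let $f=\sum_k\langle\theta,x_k\rangle$ with $|\theta|=1$, so that $\mathrm{Var}f=m$. By convexity, the minimum in (3) equals $(1-t)^{n-1}\Pi(X)$. Thus every pair $e$ has
$$\mathcal E_e(f)\le2\gamma\int_0^1t^2(1-t)^{n-3/2}dt\le C/n^3.\qquad∎$$

## 6 Mixing with Infinitesimal Moves

**Theorem 6.1.** *Let $\pi$ be log-concave and let $m\ge n+2$. Every admissible $F$ satisfies*
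$$\mathrm{Var}F\le\frac{Cn^8}{m}\,\|DF\|^2.$$

**Remark 6.2.** Let $\bar x$ and $\Sigma(X)$ be the empirical mean and covariance of the ensemble. Then
$$\frac1m\sum_j\langle\theta,x_j-x_k\rangle^2=\theta^\top\Sigma\theta+\langle\theta,x_k-\bar x\rangle^2\le(m+1)\,\theta^\top\Sigma\theta.$$
Hence $\mathrm{Var}F\le Cmn^8\int\sum_k\nabla_{x_k}F^\top\,\Sigma\,\nabla_{x_k}F\,d\Pi$. The integral is the Dirichlet form of the dynamics of [GNR20].

### 6.1 Escape Lemma

**Lemma 6.3.** *Let $\pi$ be regular, and consider ensembles of exactly $n+1$ walkers. For admissible $F$ and $0<\beta\le1/40$,*
$$\int_{\sigma<\beta}F^2\,d\Pi\ \le\ C\big(n^2\beta\,\|F\|^2+\sqrt n\,\|F\|\,\|DF\|\big).$$

*Proof.* For nondegenerate $X$, the square matrix $Z=Z(X)$ has a polar decomposition $Z=UM$, with $U$ orthogonal and $M$ positive definite. Both factors are smooth functions on the set of all invertible matrices. Write row $k$ of $U$ as $(u_k,w_k)\in\mathbb R\times\mathbb R^n$, and set
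$$\tau_k=1+\frac{u_k}{10},\qquad y_k=\frac{w_k}{10\tau_k},\qquad b_k=\tau_k(y_k-x_k)=\frac{w_k}{10}-\tau_kx_k.$$
Then $\tau_k\in[0.9,1.1]$ and $|y_k|\le1/9$. The vector field $b$ with rows $b_k$ moves walker $k$ along the ray toward $y_k$. Write $\partial_b$ for differentiation along $b$.

**First, $\sigma$ grows.** With $T=\mathrm{diag}(\tau_k)$,
$$\partial_bZ=[\mathbf 0\;\,b]=\tfrac1{10}U+Z\mathbf e_0\mathbf e_0^\top-TZ.$$
Therefore
$$Z+\epsilon\,\partial_bZ=(I-\epsilon T)\;U\big(M+\tfrac{\epsilon}{10}I\big)\,(I+\epsilon\,\mathbf e_0\mathbf e_0^\top)+O(\epsilon^2).$$
For small $\epsilon>0$, the least singular value of the product is at least $(1-2\epsilon)(\sigma+\epsilon/10)$. Since $\sigma$ is Lipschitz, almost everywhere
$$\partial_b\sigma\ge\tfrac1{10}-2\sigma.\tag{4}$$

**Second, the measure is compressed slowly.** Let $\partial_{kl}=\partial/\partial Z_{kl}$. Let $\dot U^{(k)}=\sum_{l\ge0}Z_{kl}\,\partial_{kl}U$ be the derivative of $U$ when row $k$ of $Z$ is scaled. Because $Z_{k0}=1$,
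$$\begin{aligned}\operatorname{div}b&=\frac1{10}\sum_k\sum_{l\ge1}\big(\partial_{kl}U_{kl}-Z_{kl}\,\partial_{kl}U_{k0}\big)-n\sum_k\tau_k\\&=\frac1{10}\sum_k\sum_{l\ge0}\partial_{kl}U_{kl}-\frac1{10}\sum_k\dot U^{(k)}_{k0}-n\sum_k\tau_k.\end{aligned}$$
The first sum in the last line is nonnegative, because $U$ is the gradient of the convex function $\mathrm{tr}\,(Z^\top Z)^{1/2}$.

To bound the second sum, write $\dot U^{(k)}=UW$ with $W$ skew-symmetric, and let $Q=U^\top\mathbf e_k\mathbf e_k^\top U$. Differentiating $Z=UM$ gives $QM=WM+\dot M$. Subtracting the transpose gives $QM-MQ=WM+MW$. In an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i>0$, this reads
$$W_{ij}=Q_{ij}\,\frac{\mu_j-\mu_i}{\mu_j+\mu_i}.$$
So $|\dot U^{(k)}|=|W|\le|Q|=1$, a standard perturbation estimate (compare [Li97]). It follows that $\operatorname{div}b\ge-Cn^2$.

By convexity and Fact 3.2, $\langle\nabla V(x_k),b_k\rangle\le\tau_k(V(y_k)-V(x_k))\le Cn$. Together, these bounds give
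$$\operatorname{div}(\Pi b)\ge-Cn^2\,\Pi.\tag{5}$$

**Third, $\partial_bF$ is controlled by $DF$.** Let $\theta=\nabla_{x_k}F$. Then $\langle\theta,b_k\rangle$ is the inner product of $(-\langle\theta,x_k\rangle,\theta)$ with $(\tau_k,w_k/10)$, and the latter vector has norm at most 2. Applying (1) and summing over $k$ gives
$$\sigma\,|\partial_bF|\le2\sqrt{n+1}\,|DF|.\tag{6}$$

**Fourth, we integrate by parts.** Let $\psi=(\min\{\sigma,\beta\}-\epsilon)_+$ for $0<\epsilon<\beta$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ that equals 1 on $|X|\le L$, vanishes on $|X|\ge2L$, and has $|\nabla\chi|\le2/L$. The function $F^2\psi\chi$ is nonnegative and Lipschitz, with compact support among the nondegenerate ensembles. By (5),
$$\int\partial_b(F^2\psi\chi)\,d\Pi\le Cn^2\beta\,\|F\|^2.$$
By (4), (6) and $\psi\le\sigma$, the integrand is almost everywhere at least
$$\tfrac1{20}F^2\chi\,1\{\epsilon<\sigma<\beta\}-4\sqrt{n+1}\,|F|\,|DF|-\beta F^2|\partial_b\chi|.$$
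Since $|b|\le2|X|+\sqrt{n+1}$, the last term is bounded uniformly in $L\ge1$ and tends to zero pointwise. Let $L\to\infty$ and then $\epsilon\to0$, and apply Cauchy–Schwarz. ∎

### 6.2 Proof of Theorem 6.1

Assume that $\pi$ is regular and that $F$ has mean zero. Suppose first that $m=n+2$. Let $\sigma_k$ be the value of $\sigma$ on the $n+1$ walkers other than $k$. By Fact 3.3,
$$\|F\|^2\le\sum_k\mathbb E\,\mathrm{Var}_{\{k\}}F.$$

Where $\sigma_k\ge\beta$, the function $F$ is $C^1$ in $x_k$ on all of $\mathbb R^n$. Fact 3.1 and (1) then give
$$\mathrm{Var}_{\{k\}}F\le Cn\beta^{-2}\int\sum_j(D_{kj}F)^2\,d\pi(x_k).$$
Where $\sigma_k<\beta$, we bound the variance by the second moment. We apply Lemma 6.3 to the other walkers for each fixed $x_k$, and integrate over $x_k$ using Cauchy–Schwarz. Summing both contributions over $k$ yields
$$\|F\|^2\le Cn\beta^{-2}\|DF\|^2+Cn^3\beta\,\|F\|^2+Cn^{3/2}\|F\|\,\|DF\|.$$
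Choose $\beta=c/n^3$ so that the middle term is at most $\|F\|^2/3$. The last term is at most $\|F\|^2/3+Cn^3\|DF\|^2$. Hence $\|F\|^2\le Cn^7\|DF\|^2$.

For general $m$, apply this bound to a uniformly random set $I$ of $n+2$ walkers, with the others fixed. By Fact 3.3,
$$\mathrm{Var}F\le\frac m{n+2}\cdot Cn^7\cdot\frac{(n+2)(n+1)}{m(m-1)}\|DF\|^2\le\frac{Cn^8}m\|DF\|^2.\qquad∎$$

## 7 Mixing with Stretch Moves

**Theorem 7.1.** *Let $\pi$ be any log-concave density on $\mathbb R^n$, and let $m\ge n+2$. Under either rule of Definition 4.1, every $f\in L^2(\Pi)$ satisfies*
$$\mathrm{Var}f\le Cn^{20}\sum_{k=1}^m\mathcal E_k(f).\tag{7}$$
*Moreover, if $f$ has mean zero, then*
$$\|P_{\rm rs}f\|\le\Big(1-\frac c{mn^{20}}\Big)\|f\|,\qquad\|P_{\rm sw}f\|\le\Big(1-\frac c{m^2n^{20}}\Big)\|f\|.$$
*The constants depend only on $a$.*

**Corollary 7.2.** *Suppose that the initial ensemble has density at most $\Lambda\Pi$. Its law is within $\varepsilon$ of $\Pi$ in total variation after $O(mn^{20}\log(2\Lambda/\varepsilon))$ random-scan steps, or after $O(m^2n^{20}\log(2\Lambda/\varepsilon))$ sweeps.*

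*In particular, let $\pi$ be uniform on a convex body that contains a ball of radius $\rho_0$ and lies in a ball of radius $\rho_1$. If the walkers start independently and uniformly in the inner ball, one may take $\log\Lambda=mn\log(\rho_1/\rho_0)$.*

*Proof.* The initial relative density $u$ has $\|u-1\|^2\le\Lambda$. It evolves under the adjoint operator, which has the same norm on mean-zero functions. Total variation is at most half the $L^2$ distance. The last statement compares volumes. ∎

**Corollary 7.3.** *Theorem 7.1 and Corollary 7.2 also hold, with absolute constants, if $P_{kj}$ is replaced by exact resampling of $x_k$ on the ray from $x_j$, as in Example 1.2.*

Most of the work goes into the following special case. A set $\Gamma$ of ordered pairs has *diameter at most two* if, for all $k\ne j$, either $(k,j)\in\Gamma$ or there is an $i$ with $(k,i),(i,j)\in\Gamma$.

**Proposition 7.4.** *If $m=n+2$ and $\Gamma$ has diameter at most two, then $\mathrm{Var}f\le Cm^{19}\mathcal E_\Gamma(f)$ for all $f\in L^2(\Pi)$.*

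In Sections 7.1–7.3 we fix such $m$ and $\Gamma$, a regular $\pi$, and a bounded Borel function $f$ of mean zero. Let $t_0=\min\{1/2,\,1-1/a\}$, and let $H\ge\max\{8m,1/t_0\}$ be a parameter. The constants $C,c$ do not depend on $H$. Define
$$\mathrm{osc}(X)=\max_kV(x_k)-\min_kV(x_k),\qquad A=\{\mathrm{osc}>H\},\qquad B=\{\mathrm{osc}\le4H\}.$$
Write $\|u\|_B=\|u1_B\|$, and write $u\circ R$ for the function $X\mapsto u(RX)$. The *length* of a product of contractions $S_{e_l}(t_l)\cdots S_{e_1}(t_1)$ is $t_1+\dots+t_l$.

### 7.1 Correlated Sampling for Ensembles

The first lemma is our analogue of Example 1.2. It assumes nothing about the shape of the ensemble.

**Lemma 7.5.** *Let $R$ be a product of contractions of length $\eta\le1/(4H)$.*

1. *The map $X\mapsto RX$ has Jacobian at least $3/4$.*
2. *If $X\in B$, then $\Pi(X)\le3\,\Pi(RX)$.*
3. *If $X\notin B$ and $RX\notin A$, then $\Pi(X)\le e^{-H}\,\Pi(RX)$.*

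*Proof.* The Jacobian is $\prod_i(1-t_i)^n\ge1-n\eta\ge3/4$.

The matrix $R$ is row-stochastic. Each $R_{kk}$ is at least the product of the $(k,k)$ entries of its factors, so $\sum_k(1-R_{kk})\le\eta$. Let $Y=RX$ and $\omega=\mathrm{osc}(X)$. By convexity,
$$V(y_k)\le\sum_jR_{kj}V(x_j)\le V(x_k)+(1-R_{kk})\,\omega.\tag{8}$$
If $\omega\le4H$, the total potential increases by at most 1. This proves Item 2.

For Item 3, let $i$ and $j$ be walkers of highest and lowest potential in $X$. Since $Y\notin A$,
$$V(y_i)\le V(y_j)+H\le V(x_i)-\omega+\eta\omega+H.$$
By (8), the potentials of the other walkers increase by at most $\eta\omega$ in total. The total change is therefore at most $H-(1-2\eta)\omega\le-H$. ∎

Formula (3) averages over the step size. The next lemma controls every sufficiently small step.

**Lemma 7.6.** *If the product of contractions $S_e(t)R$ has length at most $1/(8H)$, then*
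$$\|f\circ(S_e(t)R)-f\circ R\|_B^2\le CH\,\mathcal E_e(f).$$

*Proof.* Let $R'$ be any product of length $\eta\le1/(4H)$, and let $0\le u\le1/(4H)-\eta$. On $B$, Lemma 7.5 gives $\Pi(X)\le3\min\{\Pi(R'X),\Pi(S_e(u)R'X)\}$. Also $(1-u)^{n-1}\ge3/4$ and $u\le t_0$. Substituting $Y=R'X$ and comparing with (3), we obtain
$$\int_0^{1/(4H)-\eta}\|f\circ(S_e(u)R')-f\circ R'\|_B^2\,du\le C\,\mathcal E_e(f).\tag{9}$$

Now $S_e(u)S_e(t)=S_e(u')$, where $u'=t+(1-t)u$. The quantity in the lemma is therefore at most
$$2\|f\circ(S_e(u)S_e(t)R)-f\circ(S_e(t)R)\|_B^2+2\|f\circ(S_e(u')R)-f\circ R\|_B^2.$$
Average over $u\in[0,1/(8H)]$. Apply (9) with $R'=S_e(t)R$ to the first term, and with $R'=R$ to the second, using $du'/du\ge1/2$. ∎

**Lemma 7.7.** $\ \|f1_A\|^2\le C\,\mathcal E_\Gamma(f)+2m^2e^{-cH}\|f\|^2$.

*Proof.* For $e=(k,j)$, let $A_e=\{V(x_k)-V(x_j)>H/2\}$. The sets $A_e$ with $e\in\Gamma$ cover $A$, because a path of at most two pairs leads from the highest potential to the lowest.

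Let $X\in A_e$, let $t\in[t_0/2,t_0]$, and put $Y=S_e(t)X$. Convexity and $H\ge8n$ give
$$(1-t)^n\,\Pi(Y)\ge e^{t(H/2-2n)}\,\Pi(X)\ge e^{t_0H/8}\,\Pi(X).\tag{10}$$
In particular, the minimum in (3) equals $\Pi(X)$.

Integrate $f(X)^2\le2(f(Y)-f(X))^2+2f(Y)^2$ over $A_e$, and average over $t$. The first term contributes at most $C\mathcal E_e(f)$. By (10) and $dY=(1-t)^ndX$, the second contributes at most $2e^{-t_0H/8}\|f\|^2$. Sum over $e\in\Gamma$. ∎

### 7.2 Filling a Box of Matrices

Let $h=1/(4000\,mH^2)$. For a vector $s$ indexed by all ordered pairs, let $S[s]=I+\sum_es_eN_e$. This is the matrix with row sums 1 and off-diagonal entries $s$. Let $\mathcal Q=[h,2h]^{m(m-1)}$.

Factorizations like the following are classical in the embedding problem for Markov chains [Joh73]. We need a quantitative version.

**Claim 7.8.** *For every $s\in\mathcal Q$, the matrix $S[s]$ is a product of contractions $S_e(t_e)$, one for each ordered pair $e$, with $0\le t_e\le3h$.*

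*Proof.* Fix an order of the factors. For $t\in[0,3h]^{m(m-1)}$, write their product as $S[t+\zeta(t)]$, where $\zeta$ collects the terms of degree at least two.

Let $J$ be the all-ones matrix. The terms of degree $l$ are bounded entrywise in absolute value by $(3h)^l(J+mI)^l$, whose off-diagonal entries are at most $(6hm)^l/m$. Hence every coordinate of $\zeta(t)$ is at most $72mh^2\le h$ in absolute value. The continuous map $t\mapsto s-\zeta(t)$ thus sends the cube into itself. Brouwer's theorem provides a fixed point, which is the required $t$. ∎

**Lemma 7.9.** *Let $g=f1_{A^c}$ and $\delta=\sup_{s\in\mathcal Q}\|g\circ S[s]-g\|$. Then*
$$\delta^2\le CH^4\big(\mathcal E_\Gamma(f)+e^{-cH}\|f\|^2\big).$$

*Proof.* Factor $S=S[s]$ as in Claim 7.8. The partial products lead from $I$ to $S$, and each has length at most $3hm^2\le1/(16H)$.

Consider a step from $R$ to $S_{kj}(t)R$ with $(k,j)\notin\Gamma$. Choose $i$ with $(k,i),(i,j)\in\Gamma$, and let $u=\sqrt t$ and $v=u/(1+u)$. Then
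$$S_{ij}(v)\,S_{ki}(v)\,S_{kj}(t)=S_{ki}(u)\,S_{ij}(v).$$
Indeed, both sides send $x_i$ to $(1-v)x_i+vx_j$, and $x_k$ to $(1-u)x_k+vx_i+uvx_j$. So $R$ and $S_{kj}(t)R$ reach a common matrix, each by two contractions along pairs of $\Gamma$. All the products involved have length at most $1/(16H)+2\sqrt{3h}\le1/(8H)$.

We have joined $I$ to $S$ by at most $4m^2$ links, each covered by Lemma 7.6 with a pair of $\Gamma$. Each pair is used at most $4m$ times. The triangle inequality and Cauchy–Schwarz give
$$\|f\circ S-f\|_B^2\le Cm^3H\,\mathcal E_\Gamma(f).$$

By Items 1 and 2 of Lemma 7.5, $\|(f1_A)\circ S\|_B\le2\|f1_A\|$. Therefore
$$\|g\circ S-g\|_B\le\|f\circ S-f\|_B+3\|f1_A\|.$$
Outside $B$ we have $g=0$, and Items 1 and 3 give $\int_{B^c}g(SX)^2\,d\Pi\le2e^{-H}\|f\|^2$. Combine these bounds with Lemma 7.7 and $m\le H$. ∎

### 7.3 Proof of Proposition 7.4

Let $\phi$ be a smooth product probability density supported on $\mathcal Q$, with $\int|\partial\phi/\partial s_e|\,ds\le C/h$ for every $e$. Define
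$$G(X)=\int g(S[s]X)\,\phi(s)\,ds.$$
This function is bounded, and Minkowski's inequality gives $\|G-g\|\le\delta$.

**First, $G$ is smooth near each nondegenerate $X_0$.** Let
$$R(X)=I+\big(Z(X)-Z(X_0)\big)Z(X_0)^+,$$
where $Z(X_0)^+$ is a left inverse. Then $R(X)\mathbf 1=\mathbf 1$ and $R(X)X_0=X$. For $X$ near $X_0$, the relation $S[s']=S[s]R(X)$ is an invertible affine change of variables. It moves all the dependence on $X$ from $g$ into a smooth, compactly supported density.

**Second, we bound the derivatives.** Fix $e=(k,j)$. We have $S[s]S_e(\epsilon)=S[s+\epsilon\xi(s)]$, where $\xi(s)$ lists the off-diagonal entries of $S[s]N_e$. Its nonzero coordinates are
$$\xi_{ij}=S[s]_{ik}\quad(i\ne j),\qquad\xi_{ik}=-s_{ik}\quad(i\ne k).$$
The field $\xi$ is affine, with divergence $-m$. On $\mathcal Q$ we have $|\xi_{kj}|\le1$, and the other nonzero coordinates, fewer than $2m$ in number, are at most $2h$ in absolute value. Hence $\int|\operatorname{div}(\phi\xi)|\,ds\le C/h$.

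Change variables and differentiate at $\epsilon=0$. Since $\operatorname{div}(\phi\xi)$ has integral zero,
$$D_eG(X)=-\int\big(g(S[s]X)-g(X)\big)\operatorname{div}(\phi\xi)(s)\,ds.$$
Thus $G$ is admissible and $\|D_eG\|\le C\delta/h$. It follows that $\|DG\|^2\le Cm^2h^{-2}\delta^2\le CH^8\delta^2$. Theorem 6.1 now gives $\mathrm{Var}\,G\le CH^{15}\delta^2$.

**Third, we combine the estimates.** Because $f$ has mean zero,
$$\|f\|\le\|f1_A\|+\|g-G\|+\sqrt{\mathrm{Var}\,G}.$$
By Lemmas 7.7 and 7.9,
$$\|f\|^2\le CH^{19}\big(\mathcal E_\Gamma(f)+e^{-cH}\|f\|^2\big).$$
There is an $H_0\ge1/t_0$, depending only on $a$, such that $CH^{19}e^{-cH}\le1/2$ for all $H\ge H_0$. Taking $H=\max\{8m,H_0\}$ gives $\|f\|^2\le Cm^{19}\mathcal E_\Gamma(f)$. Remark 4.2 extends this to all log-concave $\pi$ and all $f\in L^2(\Pi)$. ∎

### 7.4 Proof of Theorem 7.1

Let $m\ge n+2$, and let $\Gamma$ be the set of permitted pairs. Choose a random set $I$ of $n+2$ walkers as follows. Under the serial rule, $I$ is uniform. Under the split rule, take $\lceil(n+2)/2\rceil$ random walkers from a random half, and the rest at random from the other half.

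In both cases, the set $\Gamma_I$ of permitted pairs inside $I$ has diameter at most two on $I$. By symmetry, each walker lies in $I$ with probability $(n+2)/m$, and each permitted pair lies in $\Gamma_I$ with probability at most $(n+2)^2/|\Gamma|$. Apply Proposition 7.4 with the walkers outside $I$ fixed. Fact 3.3 gives
$$\mathrm{Var}f\le\frac m{n+2}\cdot C(n+2)^{19}\cdot\frac{(n+2)^2}{|\Gamma|}\,\mathcal E_\Gamma(f).$$
Since $\mathcal E_\Gamma/|\Gamma|=\frac1m\sum_k\mathcal E_k$, this proves (7).

By (7), the spectrum of $P_{\rm rs}$ on mean-zero functions is at most $1-c/(mn^{20})$. By Claim A.1, it is at least $-1+1/(2\sqrt a)$. This proves the bound for random scan. The bound for sweeps follows from (7) and Claim A.2. ∎

*Proof of Corollary 7.3.* Exact resampling is the conditional expectation $Q_e$ given the other walkers and the ray. A stretch move along $e$ does not change $Q_ef$. Hence
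$$\mathcal E_e(f)=\mathcal E_e(f-Q_ef)\le2\|f-Q_ef\|^2=2\langle f,(I-Q_e)f\rangle.$$
So (7), applied with $a=2$, holds for the new Dirichlet forms. Each $Q_e$ is positive semidefinite, and the rest of the argument is unchanged. ∎

## 8 Future Directions

The main question left open is the correct exponent of $n$. Our smoothing step involves all pairs of walkers in a block and is probably wasteful. Is the bound of Claim 5.1 tight for convex bodies?

Two extensions also seem natural. Corollary 7.2 needs a random initial ensemble, and it would be useful to have a bound from every nondegenerate starting point. Also, ensemble methods such as differential evolution move a walker parallel to the segment between two others. Such moves are not contractions, so Lemma 7.5 does not apply to them. Do they also mix in polynomial time?

## Appendix A: Miscellaneous Markov Chain Results

Let $\kappa=1/(2\sqrt a)$. The first claim shows that the sampler need not be made lazy. It uses the positivity of independence samplers [Liu96], which we verify directly.

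**Claim A.1.** *The spectrum of each $P_{kj}$, and hence of each $P_k$, lies in $[-1+\kappa,1]$.*

*Proof.* Work on one ray, with conditional density $p$. Partition the ray into the intervals $[a^l,a^{l+1})$ for $l\in\mathbb Z$. If $r,r'$ lie in the same interval $J$, then (2) gives $q(r,r')\ge\kappa/|J|$. So $q=\kappa q_1+(1-\kappa)q_2$, where $q_1$ is uniform on the current interval and $q_2$ is another symmetric proposal. The Metropolis kernel splits in the same way.

The Dirichlet form for $q_2$ is at most $2\int f^2p$. For $q_1$, let $J_\lambda=\{r\in J:p(r)>\lambda\}$. The interval $J$ contributes
$$\int_0^\infty\frac1{2|J|}\iint_{J_\lambda\times J_\lambda}\big(f(r)-f(r')\big)^2dr\,dr'\,d\lambda\ \le\ \int_0^\infty\!\!\int_{J_\lambda}f^2\,dr\,d\lambda=\int_Jf^2p.$$
Summing over intervals and integrating over the conditioning gives $\mathcal E_{kj}(f)\le(2-\kappa)\|f\|^2$. ∎

The second claim is a standard type of comparison between scan orders (see, e.g., [GM24]).

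**Claim A.2.** $\ \sum_k\mathcal E_k(f)\le10m^2\kappa^{-1}\big(\|f\|^2-\|P_{\rm sw}f\|^2\big)$.

*Proof.* Number the operators in the order in which they act on $f$. Let $f_0=f$ and $f_k=P_kf_{k-1}$, and let $\Delta=\|f\|^2-\|f_m\|^2$. By Claim A.1 and the spectral theorem,
$$\|f_{k-1}\|^2-\|f_k\|^2\ge\kappa\,\mathcal E_k(f_{k-1}),\qquad\|f_{k-1}-f_k\|^2\le2\,\mathcal E_k(f_{k-1}).$$
Thus $\sum_k\mathcal E_k(f_{k-1})\le\Delta/\kappa$, and Cauchy–Schwarz gives $\|f-f_{k-1}\|^2\le2m\Delta/\kappa$. Finally,
$$\mathcal E_k(f)\le2\,\mathcal E_k(f_{k-1})+4\|f-f_{k-1}\|^2.$$
Summing over $k$ gives the bound $(2+8m^2)\Delta/\kappa$. ∎
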